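\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}
\title{With Two Power Levels, Optimal Thresholds for Wireless Video Streaming Can Encode Any Boolean Circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the optimal policy of a video client responds to the price of transmission energy, in the streaming model of Singh and Kumar. The client selects the resolution and power of each packet, and at any one price it can do so optimally using thresholds on its playback buffer. The question is whether these thresholds also move in an orderly way with the price.

It is shown that they do when there is one positive power level, and that this fails very strongly when there are two. From any Boolean circuit we construct a client of polynomial size, one of whose optimal thresholds evaluates the circuit on digits of the price. We also construct clients whose buffer size and number of resolutions are at most $n$, and whose optimal cost has $2^{\Omega(\sqrt{n/\log n})}$ linear pieces. In both constructions, every optimal pure policy is of threshold type throughout the price range used. Finding an optimal threshold at a given price is P-hard, and deciding whether a given resolution is optimal somewhere in a price interval is NP-hard. These are worst-case results about exact optimality, in which the play time of a packet grows with the instance.
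\end{abstract}

\begin{IEEEkeywords}
Video Streaming, Threshold Policies, Energy Pricing, Indexability, Markov Decision Processes.
\end{IEEEkeywords}

\section{Introduction}
An access point (AP) that streams video under a power budget can coordinate its clients through one number. Singh and Kumar~\cite{sk} show that it suffices to charge a suitable price $\lambda$ for energy and let each client solve its own Markov Decision Process (MDP). Their analysis of this MDP establishes that
\begin{enumerate}[i)]
\item at each price, an optimal policy moves to more reliable transmissions as the buffer falls through a sequence of thresholds, and
\item the price axis divides into finitely many intervals, on each of which one policy remains optimal.
\end{enumerate}
Their distributed algorithm searches among these intervals. The only bound available on how many there are comes from counting policies.

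One would like to use i) to strengthen ii). If every threshold moved in one direction as energy became dearer, there would be few intervals. Each decision would have a critical price, as in Whittle's index~\cite{whittle}, and a short table would describe the client's behavior under every budget. This paper determines for how many power levels such a strengthening is possible.

We obtain three results. With one positive power level, the resolution requested at each buffer level is monotone in the price. There are then at most $(B+1)R+2$ intervals, for a buffer of size $B$ and $R$ resolutions (Theorem~\ref{th:one}). With two positive power levels, a client whose buffer holds fewer than $k+5$ packets can have a threshold that moves back and forth $2^k$ times, with $B,R=O(k^2\log k)$ (Theorem~\ref{th:count}). Finally, the movement of a threshold can be programmed. For any Boolean circuit $F$ with $k$ inputs, there is a client of polynomial size with two positive power levels for which
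\[
\text{one optimal threshold at the price }\ 1+4\sum_{i=1}^k a_i5^{-i}\ \text{ equals a constant plus } F(a_1,\ldots,a_k)
\]
(Theorem~\ref{th:circuit}). The examples satisfy the monotonicity assumptions of~\cite{sk}, and they need neither fading nor a penalty on outage periods. They do use long packet play times and finely tuned parameters.

Section~\ref{sec:prev} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:one} treats one power level. The two parts of the construction are developed in Sections~\ref{sec:embed} and~\ref{sec:sim} and combined in Section~\ref{sec:two}. Section~\ref{sec:con} describes the limits of the results.

\section{Previous Works}\label{sec:prev}
The model, the threshold theorem and the price intervals are from~\cite[Section III, Theorem 5, Lemma 1]{sk}. In~\cite{sk2}, threshold structure is used to argue that the problem of choosing which clients to serve is indexable. For a transmitter queue with convex power cost, Chen et al.~\cite{chen} trace the whole delay--power curve in polynomially many threshold moves. Monotonicity in the price for projects with several activity levels is studied in~\cite{ghk,nino}, which give sufficient conditions for it. Theorem~\ref{th:one} is a result of this kind.

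Negative results are known when the structure of the problem can be chosen freely. Parametric linear programs can have exponentially many breakpoints~\cite{murty}. Etessami et al.~\cite[Theorem 2.1]{ekvy}, building on Carstensen~\cite{carstensen}, give MDPs with $n$ states whose trade-off curves have $n^{\Omega(\log n)}$ vertices. An exponential bound on a related measure for general MDPs appears in~\cite{slc}. Solving a general MDP is P-complete~\cite{pt}, and the simplex method can be made to perform hard computations along its path~\cite{ds,fs}. These constructions design a graph or a polytope for the purpose. Here the transition graph is that of one buffer, the same actions are offered at every level that can accept a packet, and the optimal policies are of threshold type. We know of no published superpolynomial lower bound or hardness result under these restrictions.

Three standard devices enter our proofs. They are the modification of costs by a potential~\cite{ng}, the composition of sawtooth maps~\cite{telgarsky}, and the storage of the wires of a circuit in the digits of one integer~\cite{kr}. The new step is to make a playback buffer compose arbitrary piecewise affine maps while keeping its threshold structure.

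\section{System Description}\label{sec:model}
We consider one client of~\cite{sk}. A packet supplies $T\ge2$ slots of play. The buffer level $\ell\in\{0,\ldots,B\}$ is the remaining play time, and $K:=B-T+1\ge1$ is the highest level at which a packet can be accepted.

At a level $\ell\le K$, the client either idles or requests a resolution $r\in\{1,\ldots,R\}$ at one of finitely many positive power levels $e$. The packet arrives with probability $p(r,e)\in(0,1)$, which is strictly increasing in each argument. Thus larger labels denote coarser resolutions. The next level is $(\ell-1)^++T$ if a packet arrives, and $(\ell-1)^+$ otherwise. Above $K$ the client idles.

The client pays $1$ for each slot at level $0$, and $\lambda_o\ge0$ for each move from level $1$ to level $0$. It pays $\rho_r$ for each delivered packet of resolution $r$, where $0\le\rho_1<\cdots<\rho_R$, and $\lambda e$ for each transmission at power $e$. Let $g(\lambda)$ be the least long-run average cost at price $\lambda\ge0$. This function is concave and piecewise affine. Its pieces are the price intervals of~\cite[Lemma 1]{sk}.

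Put
\[
\psi(D):=\max\Big\{0,\ \max_{r,e}\big[p(r,e)(D-\rho_r)-\lambda e\big]\Big\}.
\]
For a relative value function $h$, let $d(\ell):=h(\ell-1)-h(\ell)+\lambda_o\mathbf 1(\ell=1)$. The value of a delivery at level $\ell$ is
\[
D(\ell):=d(\ell)+\cdots+d(\ell+T-1)\quad(\ell\ge1),\qquad D(0):=D(1)-\lambda_o .
\]
The average cost optimality equations then read
\begin{equation}\label{eq:opt}
d(\ell)=g+\psi(D(\ell))\quad(1\le\ell\le K),\qquad d(\ell)=g\quad(\ell>K),\qquad g=1-\psi(D(0)).
\end{equation}
An action attaining $\psi(D(\ell))$ is called a \emph{maximizer} at $\ell$.

The MDP is communicating, so the following standard facts apply~\cite[Chs. 8--9]{puterman}. The equations have a solution, and every solution has $g=g(\lambda)$. A stationary policy is optimal from all initial levels if and only if it uses only maximizers at its recurrent levels. All policies below are stationary.

The slopes of $\psi$ lie in $[0,1)$. Hence $g$ and $\lambda$ determine $d(K),d(K-1),\ldots$ uniquely, and these are continuous piecewise affine functions of $\lambda$. Write $\psi_\ell:=\psi(D(\ell))$ for $\ell\le K$, and set $\psi_\ell:=0$ and $d(\ell):=g$ for all $\ell>K$. Then
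\begin{equation}\label{eq:rec}
D(\ell)-\psi_\ell=D(\ell+1)-\psi_{\ell+T},\qquad 1\le \ell\le K.
\end{equation}
If $D$ is nonincreasing from $\ell+1$ onward, the right side is at least $D(\ell+1)-\psi(D(\ell+1))$, and so $D(\ell)\ge D(\ell+1)$. Downward induction gives
\begin{equation}\label{eq:mono}
D(1)\ge D(2)\ge\cdots\ge D(K).
\end{equation}
This is the property behind the threshold theorem of~\cite{sk}. As there, a pure policy is of \emph{threshold type} if its delivery probability strictly rises whenever its action changes on going down one level.

\section{Monotonicity in the Price with One Power Level}\label{sec:one}
A single positive power level is the setting of~\cite[Section VIII]{sk}. Here the hoped-for strengthening holds.

\begin{theorem}\label{th:one}
Suppose that there is one positive power level $e$. There is a $\bar\lambda$ such that never transmitting is optimal for $\lambda\ge\bar\lambda$. For $\lambda<\bar\lambda$ it is optimal to transmit at every level $\ell\le K$, with a resolution $r(\ell,\lambda)$ that is nondecreasing in $\lambda$. In particular, $g$ has at most $(K+1)(R-1)+2$ pieces.
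\end{theorem}
\begin{IEEEproof}
Never transmitting costs $1$, and $g$ is nondecreasing. Let $\bar\lambda:=\inf\{\lambda\ge0:g(\lambda)=1\}$ and consider $\lambda<\bar\lambda$. Then $\psi_1\ge\psi_0=1-g>0$. If $\psi_K=0$, then $\psi(Tg)=0$, so $d\equiv g$ solves the equations at all levels $\ell\ge1$. Uniqueness would give $\psi_1=0$. Thus $\psi_K>0$, and by~\eqref{eq:mono} idling is not a maximizer at any level $\ell\le K$.

Let $r(\ell,\lambda)$ be the largest label maximizing $p(r,e)(D(\ell)-\rho_r)$, and let $p_\ell$ be its delivery probability. This label is a nondecreasing function of $D(\ell)$ alone. It therefore suffices to show that each $D(\ell)$ is nondecreasing in $\lambda$.

Away from finitely many prices the labels are locally constant, and we may differentiate in $\lambda$. No policy uses average power above $e$, so $g'\le e$. The equation at level $0$ gives $D'(0)=D'(1)=(e-g')/p_0\ge0$. From~\eqref{eq:rec},
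\[
D'(\ell+1)=(1-p_\ell)D'(\ell)+
\begin{cases}p_{\ell+T}D'(\ell+T),&\ell+T\le K,\\ e,&\ell+T>K.\end{cases}
\]
Suppose that $\min_{1\le\ell\le K}D'(\ell)=-\mu<0$, and let $\ell+1\ge2$ be the lowest level attaining it. Then $D'(\ell)>-\mu$. Also $p_{\ell+T}\le p_\ell$ when $\ell+T\le K$, by~\eqref{eq:mono}. In either case the right side exceeds $-\mu$, a contradiction.

Each of the $K+1$ labels thus changes at most $R-1$ times, which gives the count.
\end{IEEEproof}

\section{Reduction to Level-Dependent Actions}\label{sec:embed}
A client has the same actions at all levels $\ell\le K$. We first show that resolution costs can be chosen so as to confine each action to a level of our choice.

\begin{definition}[Level-Dependent Problem]\label{def:ld}
Let $T\ge4$. The levels are $1,\ldots,B$, with the transitions of Section~\ref{sec:model}, except that a failure at level $1$ leaves the level at $1$. At a level $\ell\le K$, an action must be chosen from a finite nonempty set $U_\ell$. Action $u$ has delivery probability $p_u\in(1/2,1)$ and cost $a_u+\lambda b_u$, where $a_u$ may have either sign. There are no other costs. We require that:
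\begin{enumerate}[(a)]
\item the $p_u$ are distinct, and those in $U_\ell$ exceed those in $U_{\ell+1}$;
\item $b_u$ takes two positive values, called low and high, and in order of increasing $p_u$ every high action directly follows a low one.
\end{enumerate}
\end{definition}

Every policy for this problem gives an irreducible chain. With $h(0):=h(1)$ and $\lambda_o=0$, the optimality equations are
\begin{equation}\label{eq:aux}
d(1)=0,\qquad d(\ell)=g+\max_{u\in U_\ell}\big[p_uD(\ell)-a_u-\lambda b_u\big]\quad(\ell\le K),\qquad d(\ell)=g\quad(\ell>K).
\end{equation}
Normalize $h(K)=0$, and let $\tau\ge1$ be the first positive time at level $K$. If $c(n)$ is the cost in slot $n$ under an optimal pure policy, then
\begin{equation}\label{eq:rep}
h(\ell)=\mathbb E_\ell\sum_{n<\tau}\big(c(n)-g\big),\qquad \mathbb E_\ell\,\tau\le2B,\qquad 1\le\ell\le B.
\end{equation}
For the second assertion, note that below $K$ the mean increment is at least $T/2-1\ge1$, while from above $K$ the chain descends to $K$ in fewer than $T$ steps. It follows that $|D(\ell)|\le8B\max_u|a_u+\lambda b_u|$.

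\begin{lemma}\label{lem:embed}
For every level-dependent problem there is a client with the same $B$ and $T$, two positive power levels and $\lambda_o=0$, such that:
\begin{enumerate}[(i)]
\item Each action $u$ corresponds to a client action with probability $p_u$ and a resolution of its own. There are no other resolutions, and the labels increase with $p_u$.
\item For $\lambda\in[1,2]$ and $1\le\ell\le K$, the two problems have the same maximizers at $\ell$. The client's maximizers at $0$ are those at $1$.
\item For $\lambda\in[1,2]$, every optimal policy of the client is irreducible and uses only maximizers.
\end{enumerate}
For rational data, the client can be computed in polynomial time.
\end{lemma}
\begin{IEEEproof}
For $\ell<K$, let $s_\ell$ be the midpoint of the gap between the probabilities in $U_{\ell+1}$ and those in $U_\ell$. Set $z_\ell=0$ for $\ell>K$, $z_K=1$, and
\[
z_\ell=z_{\ell+1}+\frac{s_\ell}{1-s_\ell}\,(z_{\ell+1}-z_{\ell+T})\quad(\ell<K),\qquad Z_\ell:=T+z_\ell+\cdots+z_{\ell+T-1}.
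\]
Then $z_1>\cdots>z_K>0$. For $\ell<K$ we have $Z_\ell-Z_{\ell+1}=z_\ell-z_{\ell+T}>0$ and $z_\ell-z_{\ell+1}=s_\ell(Z_\ell-Z_{\ell+1})$. Hence
\[
(pZ_j-z_j)-(pZ_{j+1}-z_{j+1})=(p-s_j)(Z_j-Z_{j+1}).
\]
Put $\sigma(p):=\max_{1\le j\le K}(pZ_j-z_j)$. For $p=p_u$ with $u\in U_\ell$, the maximum is attained only at $j=\ell$. Thus, for every action $u$ and every level $1\le\ell\le K$,
\begin{equation}\label{eq:conf}
p_uZ_\ell-\sigma(p_u)\le z_\ell,\quad\text{with equality exactly when }u\in U_\ell .
\end{equation}
Moreover $\sigma(p_u)\ge p_u(T+1)-1>0$, and $\sigma(p)/p=\max_j(Z_j-z_j/p)$ is strictly increasing in $p$.

Take $\Lambda$ large and let $C:=\Lambda(1+z_1)$. Give action $u$ the power and resolution cost
\[
e_u:=\frac{b_u}{C},\qquad \rho_u:=\frac{a_u+\Lambda\sigma(p_u)}{Cp_u}.
\]
For large $\Lambda$, the $\rho_u$ are positive and strictly increasing in $p_u$. Given the solution of~\eqref{eq:aux}, define
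\[
\tilde g:=\frac{g+\Lambda}{C},\qquad \tilde d(\ell):=\frac{d(\ell)+\Lambda(1+z_\ell)}{C}.
\]
For $1\le\ell\le K$ we obtain
\[
C\big[p_u(\tilde D(\ell)-\rho_u)-\lambda e_u\big]
=\big[p_uD(\ell)-a_u-\lambda b_u\big]+\Lambda\big[p_uZ_\ell-\sigma(p_u)\big].
\]
The first bracket on the right is bounded on $[1,2]$, independently of $\Lambda$. By~\eqref{eq:conf} and $z_\ell>0$, for large $\Lambda$ every action in $U_\ell$ beats both idling and all actions outside $U_\ell$. The maximizers are therefore those of~\eqref{eq:aux}, and
\[
C\psi(\tilde D(\ell))=d(\ell)-g+\Lambda z_\ell=C(\tilde d(\ell)-\tilde g).
\]
Also $\tilde d(\ell)=\tilde g$ above $K$, and $\tilde g+\psi(\tilde D(0))=\tilde d(1)=1$. Thus~\eqref{eq:opt} holds.

It remains to offer each resolution at the other power as well. Let $\eta>0$ be smaller than all gaps between the $p_u$. If $u$ is low, its resolution at high power gets probability $p_u+\eta$. If $u$ is high and follows the low action $v$, its resolution at low power gets probability $p_v+\eta$. The resulting table is strictly increasing in both arguments.

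Compared with $u$, respectively $v$, a new entry gains $\eta$ in probability. It costs at least the difference of the two powers, respectively $p_v(\rho_u-\rho_v)$, more. So for small $\eta$ it is never a maximizer on $[1,2]$. This proves (i) and (ii).

On a recurrent class, an optimal policy uses maximizers. These have probabilities in $(0,1)$ at levels $\ell\le K$, so the class contains every level. This proves (iii). Finally, all margins used above are rationals of polynomial length, and $D$ is bounded as stated after~\eqref{eq:rep}. Hence $\Lambda$ and $1/\eta$ can be powers of two with polynomially many digits.
\end{IEEEproof}

\section{Computation by the Playback Buffer}\label{sec:sim}
The idea is clearest when all probabilities are $1/2$. Suppose that on a row of levels spaced $T$ apart, $h$ equals a constant plus $(x,-x,x,\ldots)$. One level higher, the value of a delivery is $\pm2x$, so every decision there can respond to $x$. Yet averaging over success and failure removes $x$ from $h$. Only the response survives, and it can be given the form of a constant plus a small multiple of $(f(x),-f(x),\ldots)$, for any piecewise affine $f$. The step can then be repeated.

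Definition~\ref{def:ld} forbids equal probabilities, so we replace the alternating vector by the exact null vector of each averaging step. We also carry two running sums at smaller scales.

\begin{definition}[Network]
A network of length $L\ge2$ with junction $J\in\{1,\ldots,L-1\}$ consists of bounded continuous piecewise affine maps $f_{st}:\mathbb R\to\mathbb R$, $1\le t<s\le L$, with rational data, such that $f_{st}=0$ unless $s\in\{t+1,J,L\}$. From $x_1\in[0,1]$ it computes
\[
x_s=\sum_{t<s}f_{st}(x_t),\qquad s=2,\ldots,L.
\]
It is a \emph{chain} if $J=1$ and $f_{st}=0$ for $s\ne t+1$.
\end{definition}

Let $\Theta_t$ be the set of breakpoints of the maps $f_{st}$, $s>t$. Let $\Gamma\ge\max(L,8)$ be an integer bounding each $|\Theta_t|$ and the magnitudes of all values, slopes and breakpoints of the maps. Unless the network is a chain, we also require $\Gamma\ge(2L)^L$.

\begin{lemma}\label{lem:sim}
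For every network there is a level-dependent problem with
\[
T=600JL\lceil\log_2\Gamma\rceil,\qquad K=(L+3)T,
\]
with one action at level $1$, and with at most $K+L^2(1+\max_t|\Theta_t|)$ actions in all, that has the following property. Level $\ell^\star:=L+3$ has two actions. At the price $\lambda=1+x_1$, the more reliable one is the unique maximizer if $x_L\ge1$, and the other is the unique maximizer if $x_L\le-1$. The problem can be computed in time polynomial in the size of the network and $\log\Gamma$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Rows and base probabilities.}
For $-2\le t\le L$, row $t$ consists of the levels
\[
\ell(t,j):=3+t+jT,\qquad 0\le j\le L-t.
\]
These levels are distinct and lie in $[1,K)$. For $t\ge-1$, a failure leads from $\ell(t,j)$ to $\ell(t-1,j)$, and a success to $\ell(t-1,j+1)$. Row $L$ is the single level $\ell^\star$.

Write each level $\ell\le K$ as $3+i+jT$ with $0\le i<T$ and $j\ge-1$. With $Y:=2L+1$, set
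\[
p_\ell:=\frac12+\frac1{4y_\ell},\qquad
y_\ell:=\begin{cases}Y+j,&i=0,\\ Y+j+\frac12+\frac{i-1}{2T},&i\ge1.\end{cases}
\]
We have $2L\le y_\ell\le5L$ and $y_{\ell+1}-y_\ell\ge1/(2T)$. So the $p_\ell$ decrease in steps of at least $\gamma:=1/(200TL^2)$, and they lie in $(1/2+\gamma,1-\gamma)$.

For a vector $v$ on row $t-1$, define vectors on row $t$ by
\[
(\nabla v)(j):=v(j)-v(j+1),\qquad (P_tv)(j):=v(j)-p_{\ell(t,j)}(\nabla v)(j).
\]
For $1\le s\le L$, let $w_s$ be the vector on row $s-1$ with $w_s(0)=1$ and $P_sw_s=0$. With $p=p_{\ell(s,j)}$, it satisfies
\[
w_s(j+1)=-\frac{1-p}{p}\,w_s(j),\qquad \nabla w_s(j)=\frac{w_s(j)}{p}.
\]
Since $1-1/(2L)\le(1-p)/p\le1$, we get $1/2\le|w_s(j)|\le1$ and $|\nabla w_s(j)|\ge1/2$. Our choice of $y$ on rows $0$ and $1$ gives
\begin{equation}\label{eq:input}
w_1(j)=(-1)^j\frac{Y}{Y+j},\qquad P_0\mathbf 1_{\rm odd}=\frac12+\frac{w_1}{4Y},
\end{equation}
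where $\mathbf 1_{\rm odd}$ indicates the odd $j$ on row $-1$.

For $0\le t<s$, define $v_{t,s}$ on row $t$ as follows. Put $v_{s-1,s}:=w_s$, and obtain $v_{t-1,s}$ by solving $P_tv_{t-1,s}=v_{t,s}$ with $v_{t-1,s}(0)=0$. Successive coordinates grow in magnitude by at most $2\|v_{t,s}\|_\infty$. Hence $\|v_{t,s}\|_\infty\le(2L)^L$ for all $t$ and $s$. For a chain, only the $w_s$ will have nonzero coefficients. In both cases every vector that we use has norm at most $\Gamma$.

\emph{Step 2: Actions.}
Define the scales
\[
\Omega:=T\Gamma^{10},\qquad A_t:=\Omega^{L+1-t}\quad(J\le t\le L),\qquad A_t:=A_J^{\,J+1-t}\quad(1\le t<J).
\]
The ratio $Q_t:=A_t/A_{t+1}$ equals $A_J$ for $t<J$, and equals $\Omega=A_L$ for $J\le t<L$. Consequently
\begin{equation}\label{eq:scale}
Q_t\ge\Omega,\qquad A_1\le\Omega^{JL},\qquad A_s\le Q_t\ \text{ if } s>t \text{ and } s\in\{J,L\}.
\end{equation}
For $1\le t<L$, attach to the level $\ell(t,j)$ the function
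\begin{equation}\label{eq:kappa}
\kappa_{t,j}(D):=\Gamma^3A_{t+1}\sum_{\theta\in\Theta_t}|\xi-\theta|-\sum_{s>t}A_sv_{t,s}(j)f_{st}(\xi),
\qquad \xi:=\frac{D}{A_t\nabla w_t(j)}.
\end{equation}
The second sum has at most three nonzero terms. At each breakpoint its slope in $\xi$ changes by at most $6\Gamma^2A_{t+1}$, whereas the slope of the first term rises by $2\Gamma^3A_{t+1}$. Thus $\kappa_{t,j}$ is convex. Its slopes in $D$ have magnitude at most
\begin{equation}\label{eq:lip}
2(\Gamma^4+3\Gamma^2)/Q_t\le3\Gamma^4/Q_t\le\gamma/3.
\end{equation}
At $\ell^\star$ use $\kappa(D):=\gamma|D|/3$, and at all other levels use $\kappa:=0$.

Let $U_\ell$ contain one action $(p_u,a_u)$ for each affine piece $p_uD-a_u$ of the convex function $p_\ell D+\kappa(D)$, and put $b_u=1$. We make one exception. At the levels $\ell(-1,j)$ with $j$ odd, the single action has
\[
b_u=1+H,\qquad a_u=-H,\qquad H:=4YA_1 .
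\]
All probabilities in $U_\ell$ are within $\gamma/3$ of $p_\ell$, so Definition~\ref{def:ld} is satisfied.

Each transmission costs $\lambda$ plus an \emph{extra cost}. The extra cost is $Hx_1$ at the exceptional levels and $a_u$ elsewhere. It vanishes outside the union $\Delta$ of rows $-1,\ldots,L$. The pieces of~\eqref{eq:kappa} have intercepts of magnitude at most $A_2(\Gamma^5+6\Gamma^3)\le A_1$. So every extra cost has magnitude at most $\Omega^{JL+1}$.

\emph{Step 3: Returns to $\Delta$ are negligible.}
Fix $\lambda\in[1,2]$ and an optimal pure policy. Start the chain at $K$ or on row $-2$.

From row $-2$ the level is initially $1$ modulo $T$. In each slot this residue falls by one or stays fixed, while the residues in $\Delta$ are $2,\ldots,L+3$. From $K$, the level must fall by at least $2T-2$ to enter $\Delta$. In either case a visit to $\Delta$ at time $n$ requires $n\ge T/2$.

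Suppose that such a visit occurs with $n<\tau$. Then all $n$ earlier slots were transmissions. If $X$ of them succeeded, then $1-n+TX\le(L+1)T+2$, and therefore
\[
X\le L+2+n/T\le n/4.
\]
Every transmission succeeds with conditional probability at least $1/2$. By comparison with fair coins and Hoeffding's inequality, this event has probability at most $e^{-n/8}$. The expected number of visits to $\Delta$ before $\tau$ is thus at most $9e^{-T/16}$.

Since $T\le\Gamma^7$, we have $9\Omega^{JL+1}\le\Gamma^{27JL}\le e^{T/16}$. So the expected sum of the absolute extra costs before $\tau$ is at most $1$. The remaining cost in each slot lies in $[0,2]$. Applying~\eqref{eq:rep} at $K$ gives $g\in[-1,3]$. Applying it on row $-2$ then gives
\begin{equation}\label{eq:bdry}
|h(\ell)|\le1+6B\le7B\qquad\text{on row }-2.
\end{equation}

\emph{Step 4: Evaluation of the network.}
Let $h_t$ be the restriction of $h$ to row $t$, and let $\|v\|_*:=\min_c\|v-c\mathbf 1\|_\infty$. The optimality equations say that $h_t$ equals $\Phi_t(h_{t-1})$ up to a constant, where
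\[
\Phi_{-1}(v)=P_{-1}v+Hx_1\mathbf 1_{\rm odd},\qquad \Phi_0(v)=P_0v,\qquad
\Phi_t(v)(j)=(P_tv)(j)-\kappa_{t,j}(\nabla v(j))\quad(1\le t<L).
\]
Each coordinate of $\Phi_t(v)$ is a minimum over actions of a cost plus a weighted average of entries of $v$. So $\Phi_t$ is nonexpansive in $\|\cdot\|_*$.

Put $x_1^{[0]}:=x_1$. For $s\ge2$ and $0\le t<s$, put $x_s^{[t]}:=\sum_{1\le i\le t}f_{si}(x_i)$. We compare $h_t$ with
\[
\hat h_t:=\sum_{s>t}A_s\,x_s^{[t]}\,v_{t,s},\qquad 0\le t<L.
\]
Here $\hat h_0=A_1x_1w_1$, so~\eqref{eq:input} and~\eqref{eq:bdry} give $\|h_0-\hat h_0\|_*\le7B$.

Let $1\le t<L$. Since $P_tw_t=0$,
\[
P_t\hat h_{t-1}=\sum_{s>t}A_sx_s^{[t-1]}v_{t,s},\qquad
\nabla\hat h_{t-1}=A_tx_t\nabla w_t+\epsilon_t,\qquad
\epsilon_t:=\sum_{s>t}A_sx_s^{[t-1]}\nabla v_{t-1,s}.
\]
Only $s\in\{J,L\}$ contribute to $\epsilon_t$, and $|x_s^{[t-1]}|\le\Gamma^2$. By~\eqref{eq:scale}, $\|\epsilon_t\|_\infty\le4\Gamma^3Q_t$.

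If $\epsilon_t$ is dropped, then $\xi=x_t$ in~\eqref{eq:kappa} for every $j$. The first term of~\eqref{eq:kappa} is then constant along the row, and the second changes each $x_s^{[t-1]}$ into $x_s^{[t]}$. The result is $\hat h_t$ up to a constant. Restoring $\epsilon_t$ and using~\eqref{eq:lip}, we get
\[
\|\Phi_t(\hat h_{t-1})-\hat h_t\|_*\le\frac{3\Gamma^4}{Q_t}\cdot4\Gamma^3Q_t=12\Gamma^7.
\]
By nonexpansiveness, $\|h_{L-1}-\hat h_{L-1}\|_*\le7B+12\Gamma^8$. Finally, $\hat h_{L-1}=\Omega x_Lw_L$ and $B\le2\Gamma T$, so
\[
\big|D(\ell^\star)-\Omega x_L/p_{\ell^\star}\big|\le14B+24\Gamma^8<\Omega .
\]
Thus $D(\ell^\star)$ has the sign of $x_L$ when $|x_L|\ge1$. The two actions at $\ell^\star$ have equal costs, so this sign selects the maximizer as claimed.

All data are obtained from explicit formulas and triangular rational linear systems of polynomial size. This gives the time bound.
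\end{IEEEproof}

\section{Optimal Thresholds with Two Power Levels}\label{sec:two}
Apply Lemma~\ref{lem:embed} to the problem of Lemma~\ref{lem:sim}. For $\lambda\in[1,2]$, an optimal pure policy of the resulting client uses an action from $U_\ell$ at each level $1\le\ell\le K$, and the one action of $U_1$ at level $0$. Every such policy is therefore of threshold type.

Let $r^\star$ be the resolution of the more reliable action at $\ell^\star$. By the \emph{threshold for $r^\star$} we mean the highest level at which a policy requests resolution $r^\star$ or a coarser one. For an optimal pure policy it equals $\ell^\star$ if $r^\star$ is used, and $\ell^\star-1$ otherwise.

\subsection{Number of price intervals}
\begin{theorem}\label{th:count}
For all integers $k,m\ge2$ there is a client with two positive power levels, $\lambda_o=0$, and
\[
T=O(k\log(km)),\qquad B<(k+5)T,\qquad R=O\big(k^2(m+\log k)\big),
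\]
whose parameters have polynomially many digits in $k$ and $m$, such that:
\begin{enumerate}[(i)]
\item For $\lambda\in[1,2]$, all optimal pure policies are of threshold type.
\item Along the prices $1+i/m^k$, $i=0,\ldots,m^k$, the optimal threshold for one resolution alternates between two values.
\item The function $g$ has more than $m^k$ pieces.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $S$ interpolate $S(i/m)=i\bmod2$ linearly on $[0,1]$, and be constant on each side of that interval. Use the chain of length $L=k+1$ given by
\[
x_{t+1}=S(x_t)\quad(t<k),\qquad x_L=2S(x_k)-1,
\]
with $\Gamma=8km$. The $k$th iterate of $S$ fixes $0$ and maps each interval $[i/m^k,(i+1)/m^k]$ affinely onto $[0,1]$. So $x_L=(-1)^{i+1}$ at $x_1=i/m^k$. The two lemmas give the sizes, (i) and (ii).

Suppose that $g$ were affine between two consecutive prices in (ii). Take a pure policy that is optimal at their midpoint. Its average cost is affine in $\lambda$, is at least $g$, and meets $g$ at an interior point. It is therefore optimal at both ends, which contradicts (ii). So each of the $m^k$ open intervals contains a breakpoint.
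\end{IEEEproof}

With $m=2$ and $B,R\le n$, this gives $2^{\Omega(\sqrt{n/\log n})}$ price intervals. Each piece of $g$ corresponds to a vertex of the client's optimal trade-off curve between streaming cost and average power. A method that lists these vertices, or visits them in turn as in~\cite{chen}, therefore cannot run in polynomial time for this model.

\subsection{Boolean circuits}
\begin{theorem}\label{th:circuit}
From a Boolean circuit $F$ with $k\ge1$ inputs, one can construct in polynomial time a client with two positive power levels and $\lambda_o=0$, a level $\ell^\star$ and a resolution $r^\star$, such that:
\begin{enumerate}[(i)]
\item For $\lambda\in[1,2]$, all optimal pure policies are of threshold type.
\item For each $a\in\{0,1\}^k$, at the price $\lambda_a:=1+4\sum_ia_i5^{-i}$, every optimal pure policy has threshold $\ell^\star-1+F(a)$ for $r^\star$.
\item Some optimal policy at some price in $[1,2]$ requests $r^\star$ if and only if $F$ is satisfiable.
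\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may assume that $F$ consists of $G\ge1$ two-input NOR gates in topological order, the last being the output. Give gate $i$ the weight $\omega_i:=4^{G+1-i}$. Let $\alpha_t$ be the sum, over the wires leaving input $t$, of the weights of the gates they enter. Define $c_i$ in the same way for the wires leaving gate $i$.

Each of the following maps is interpolated linearly across the gaps in its definition, and is extended by constants at the two ends:
\begin{itemize}
\item $S(x)=5x$ on $[0,\frac15]$, and $S(x)=5x-4$ on $[\frac45,1]$;
\item $\beta(x)=0$ for $x\le\frac25$, and $\beta(x)=1$ for $x\ge\frac35$;
\item $\phi(x)=0$ outside $(\frac15,\frac45)$, and $\phi(x)=2$ on $[\frac25,\frac35]$;
\item $W_i(x)=x-n\omega_i+c_i\mathbf 1(n=0)$ on $[n\omega_i,(n+1)\omega_i-1]$, for $n=0,1,2$;
\item $V(x)=1$ for $x\le0$, and $V(x)=-1$ for $x\ge4$.
\end{itemize}
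Take $J=k+1$ and $L=k+G+1$, and use the network
\begin{align*}
x_{t+1}&=S(x_t)\quad(1\le t<k),& x_{k+1}&=\sum_{t\le k}\alpha_t\beta(x_t),\\
x_{k+i+1}&=W_i(x_{k+i})\quad(1\le i<G),& x_L&=V(x_{k+G})-\sum_{t\le k}\phi(x_t).
\end{align*}
We can take $\Gamma=(2L)^L$. The two lemmas then produce a client in polynomial time, and (i) holds.

Suppose that $a_t:=\beta(x_t)\in\{0,1\}$ for all $t\le k$. We claim that
\[
x_{k+i}=\sum_{j\ge i}n_{j,i}\,\omega_j,\qquad 1\le i\le G,
\]
where $n_{j,i}\in\{0,1,2\}$ counts the wires into gate $j$ that carry the value $1$ and come from inputs or from gates before $i$. For $i=1$ this is the definition of $x_{k+1}$. For the induction step, the terms with $j>i$ sum to an integer less than $\omega_i$. So $W_i$ removes the term $n_{i,i}\omega_i$. It adds $c_i$ exactly when $n_{i,i}=0$, that is, when gate $i$ has value $1$. This proves the claim, and hence $V(x_{k+G})=2F(a)-1$.

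At the price $\lambda_a$, the map $S$ shifts the base-five digits of $x_1$. Thus $x_t\in[0,\frac15]$ when $a_t=0$, and $x_t\in[\frac45,1]$ when $a_t=1$. It follows that $\beta(x_t)=a_t$ and $\phi(x_t)=0$. So $x_L=2F(a)-1$, which gives (ii) and one direction of (iii).

Now let $F$ be unsatisfiable, and take any $x_1\in[0,1]$. If $x_t\in[\frac25,\frac35]$ for some $t\le k$, then $x_L\le1-2=-1$. Otherwise all the $\beta(x_t)$ are bits, so $V(x_{k+G})=-1$ and again $x_L\le-1$. Thus $r^\star$ is requested at no price in $[1,2]$.
\end{IEEEproof}

\begin{corollary}
For clients with two positive power levels, $\lambda_o=0$, rational parameters, and $B$ given in unary:
\begin{enumerate}[(i)]
\item Deciding whether an optimal policy requests a given resolution at a given price is P-hard under NC reductions. So is finding the optimal threshold for that resolution.
\item Deciding whether an optimal policy requests a given resolution at some price in $[1,2]$ is NP-hard.
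\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part (ii) is Theorem~\ref{th:circuit}(iii). For (i), use Theorem~\ref{th:circuit}(ii) and the P-completeness of evaluating NOR circuits~\cite{ghr}. Our construction has a fixed number of stages. They consist of sums, products, powers, comparisons, and the solution of triangular rational linear systems for $w_s$, $v_{t,s}$ and $z_\ell$. All of these are in NC, the last by~\cite{csanky}.
\end{IEEEproof}

Thus, unless $\mathrm P=\mathrm{NC}$, a client's exact optimization cannot be done in polylogarithmic time on polynomially many processors, despite its threshold structure.

\begin{remark}
In these examples the resolution is monotone in the buffer level, but the power is not. With more power levels, both can be made monotone. In Lemma~\ref{lem:embed}, add $\Lambda'[Tp_u+(1-p_u)\mathbf 1(u\in U_1)]$ to $Ce_u$. This term is strictly increasing in $p_u$, so the powers are too when $\Lambda'$ is large. Add $\lambda\Lambda'$ to $C\tilde g$, and $\lambda\Lambda'\mathbf 1(\ell\ge2)$ to $C\tilde d(\ell)$.

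For every $u\in U_\ell$, both $C[p_u(\tilde D(\ell)-\rho_u)-\lambda e_u]$ and $C(\tilde d(\ell)-\tilde g)$ then change by $-\lambda\Lambda'\mathbf 1(\ell=1)$. So the proof goes through with $\Lambda$ chosen after $\Lambda'$. Number the actions by increasing probability, and complete the table by $p(i,e_j)=p_{\min(i,j)}+\eta|i-j|$. For small $\eta$, only diagonal entries are maximizers on $[1,2]$.
\end{remark}

\section{Concluding Remarks}\label{sec:con}
Monotonicity in the buffer level extends to monotonicity in the price when there is one positive power level. With two levels, a threshold can follow any Boolean circuit, and the number of price intervals can be exponential in the number of packets the buffer holds. A description by critical prices therefore needs assumptions beyond those that give threshold structure.

The lower bounds concern exact optimality. The competing policies differ in cost by exponentially small amounts, and the ratio of the two powers is exponentially large. The results do not rule out good approximate indices, and the linear program of~\cite{sk} still solves the problem for any one budget in polynomial time.

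We have not determined the exact worst-case number of intervals. For two power levels and $B,R\le n$, counting monotone policies by~\eqref{eq:mono} gives $2^{O(n)}$, against our lower bound of $2^{\Omega(\sqrt{n/\log n})}$. We also do not know whether circuits can be encoded with $T$ held fixed.

\begin{thebibliography}{99}
\bibitem{sk} R. Singh and P. R. Kumar, ``Optimal decentralized dynamic policies for video streaming over wireless channels,'' arXiv:1902.07418, 2019.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{sk2} R. Singh and P. R. Kumar, ``Dynamic adaptive streaming using index-based learning algorithms,'' arXiv:1612.05864, 2016.
\bibitem{chen} X. Chen, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal buffer-aware scheduling with adaptive transmission,'' arXiv:1609.03260, 2016.
\bibitem{ghk} K. D. Glazebrook, D. J. Hodge, and C. Kirkbride, ``General notions of indexability for queueing control and asset management,'' \emph{Ann. Appl. Probab.}, vol. 21, 2011.
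\bibitem{nino} J. Ni\~no-Mora, ``Multi-gear bandits, partial conservation laws, and indexability,'' \emph{Mathematics}, vol. 10, 2022.
\bibitem{murty} K. G. Murty, ``Computational complexity of parametric linear programming,'' \emph{Math. Program.}, vol. 19, 1980.
\bibitem{ekvy} K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis, ``Multi-objective model checking of Markov decision processes,'' \emph{Log. Methods Comput. Sci.}, vol. 4, 2008.
\bibitem{carstensen} P. J. Carstensen, ``The complexity of some problems in parametric linear and combinatorial programming,'' Ph.D. dissertation, Univ. of Michigan, 1983.
\bibitem{slc} ``Markov decision processes have exponential straight line complexity,'' arXiv:2612.34243, 2026.
\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 12, 1987.
\bibitem{ds} Y. Disser and M. Skutella, ``The simplex algorithm is NP-mighty,'' in \emph{Proc. ACM-SIAM SODA}, 2015.
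\bibitem{fs} J. Fearnley and R. Savani, ``The complexity of the simplex method,'' in \emph{Proc. ACM STOC}, 2015.
\bibitem{ng} A. Y. Ng, D. Harada, and S. Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. ICML}, 1999.
\bibitem{telgarsky} M. Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proc. COLT}, 2016.
\bibitem{kr} H. J. Karloff and W. L. Ruzzo, ``The iterated mod problem,'' \emph{Inform. and Comput.}, vol. 80, 1989.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{ghr} R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford Univ. Press, 1995.
\bibitem{csanky} L. Csanky, ``Fast parallel matrix inversion algorithms,'' \emph{SIAM J. Comput.}, vol. 5, 1976.
\end{thebibliography}
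\end{document}
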